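\documentclass[12pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mdframed}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\scrK}{\mathcal{K}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\NC}{\mathsf{N}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
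\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{SH}{Standing Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of strong convergence for the inertial forward-backward
algorithm with exterior penalization and Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Staudigl and Peypouquet showed that an inertial forward-backward method with exterior penalization and vanishing Tikhonov regularization converges strongly to the least-norm solution of a constrained monotone inclusion in a Hilbert space. We give a short, self-contained proof of their theorem. One inequality covers smooth, nonsmooth and mixed penalties, and an energy made of two squares reduces the analysis to a first-order scalar recursion. The proof needs neither their interiority assumption, whose relaxation they left open, nor square-summable step sizes, nor monotonicity of any parameter sequence. Their weak ergodic theorem follows from the same estimate.
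\end{abstract}

\section{Introduction}

Throughout, $\scrH$ is a real Hilbert space. We consider the constrained inclusion
\begin{equation}\label{eq:P}\tag{P}
0\in\Phi x:=\opA x+\opD x+\NC_{\scrC}(x),
\end{equation}
in which $\NC_\scrC$ is the normal cone to a set $\scrC$ that is accessed only through penalty operators. The setting is that of Qu, Staudigl and Peypouquet \cite{QSP}.

\begin{mdframed}
\begin{SH}
The data of \eqref{eq:P} satisfy the following.
\begin{enumerate}
\item[(SH1)] $\opA:\scrH\to2^{\scrH}$ is maximally monotone.
\item[(SH2)] $\opD:\scrH\to\scrH$ is monotone and has Lipschitz constant $L$.
\item[(SH3)] $\scrC=\zer\opB_1\cap\zer\opB_2\neq\varnothing$, where $\opB_1:\scrH\to\scrH$ is $\mu$-cocoercive and $\opB_2:\scrH\to2^\scrH$ is monotone.
\item[(SH4)] $\Phi$ is maximally monotone, and the solution set $\scrS:=\zer\Phi$ is nonempty.
\end{enumerate}
\end{SH}
\end{mdframed}

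The set $\scrS$ is closed and convex, so it has a unique element $u^*$ of least norm. As in \cite{QSP}, the penalty is always of one of three types.
\begin{description}
\item[Case 1.] $\opB_1=0$. Here we put $1/\mu=0$.
\item[Case 2.] $\opB_2=0$.
\item[Case 3.] $\opB_1=\nabla\Psi_1$ and $\opB_2=\partial\Psi_2$, where $\Psi_1,\Psi_2$ are proper, convex and lower semicontinuous, $\Psi_1$ is differentiable, and $\min\Psi_1=\min\Psi_2=0$.
\end{description}

\subsection{A motivating example}

The strong convergence theorem of \cite{QSP} assumes that $u^*\in\Int\dom\opA$. This can fail for very simple constraints.

\begin{example}[Variational inequalities with a sign constraint]\label{ex:cone}
In $\scrH=L^2(0,1)$, let $\scrK$ be the cone of nonnegative functions and $\scrC$ the closed unit ball. Take $\opA=\NC_\scrK$, $\Psi_1=\frac12\dist(\cdot,\scrC)^2$ and $\Psi_2=0$, so that $\mu=1$. Then $\Phi=\opD+\NC_{\scrK\cap\scrC}$ is maximally monotone with bounded domain, and (SH4) holds. However, $\dom\opA=\scrK$ has empty interior. Remark~\ref{rem:example} shows that our proof covers this problem.
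\end{example}

\subsection{Related work and contribution}

Penalty methods for \eqref{eq:P} rest on a summability condition introduced by Attouch and Czarnecki \cite{AC10}. It was carried over to splitting algorithms in \cite{ACP1,ACP2}, and to general monotone penalties, through the Fitzpatrick function, by Bo\c{t} and Csetnek \cite{BC14}. Inertial terms were added in \cite{BN19}, and Tikhonov terms, in continuous time, in \cite{PQS}. More recently, \cite{BCCH} obtained rates and weak ergodic convergence for a different diagonal method under a condition of the same kind.

The algorithm of \cite{QSP} combines penalization, inertia and Tikhonov regularization. The main result of that paper, \cite[Theorem~3.4]{QSP}, states that the iterates converge strongly to $u^*$. Its proof is the only one we know of. It derives a separate energy estimate in each of the three cases, with four auxiliary constants to be tuned. These estimates leave errors such as $\lambda_n^2\norm{p_n}^2$, where $\lambda_n$ is the step size and $p_n$ is a normal vector to $\scrC$, and interiority serves to control them. Moreover, the energy has no definite sign and involves distances at two consecutive times. This calls for two changes of reference point and a lemma on second-order recursions.

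We replace these steps by two observations.
\begin{enumerate}
\item If the penalty is tested against the \emph{new} iterate, the three cases obey the same inequality (Lemma~\ref{lem:penalty}). No error of order $\lambda_n^2$ appears, so the normal vectors need not be bounded.
\item After a change of variables, inertia is accounted for by an energy that is a sum of two squares (Lemma~\ref{lem:inertia}). This step is an algebraic computation which does not involve the operators.
\end{enumerate}
Along the Tikhonov central path, the energy then satisfies $a_{n+1}\le(1-t_n/8)a_n+r_n$ with $\sum t_n=\infty$ and $\sum r_n<\infty$. This proves Theorem~\ref{th:strong}, which contains \cite[Theorem~3.4]{QSP}. It also answers the question on interiority raised in \cite[Remarks~3.2 and~3.3]{QSP}.

Several ingredients are borrowed. Comparing the iterates with the central path is the strategy of \cite{QSP}, and goes back to iterative regularization \cite{BP74}. The weights $\tau_n$ and the auxiliary points $z_n$ below are those of Attouch and Cabot \cite{AC18}; they also underlie the averaging form of momentum \cite{Def20}. The threshold $1/3$ for the inertial parameters is due to Alvarez and Attouch \cite{AA01}. Case~2 of Lemma~\ref{lem:penalty} uses, at a midpoint, the transportation formula of Monteiro and Svaiter \cite[Lemma~2.8]{Sva}, and Case~3 is the usual three-point inequality of the proximal gradient method. We prove what we need of these. The proof of Theorem~\ref{th:strong} quotes only the three textbook facts listed in Section~\ref{sec:prelim}.

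Section~\ref{sec:analysis} establishes the energy estimate and deduces weak ergodic convergence as a by-product. Section~\ref{sec:strong} proves strong convergence, and is independent of Section~\ref{sec:weak}.

\section{Asymptotic analysis and weak convergence}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelim}

The resolvent of a monotone operator $\opM$ is $J_\opM=(\Id+\opM)^{-1}$. We use the following facts from \cite{BauCom}.
\begin{itemize}
\item The resolvent of a maximally monotone operator is single-valued and everywhere defined (Minty's theorem).
\item The graph of a maximally monotone operator is sequentially closed for weak convergence in the first variable and strong convergence in the second.
\item If $\nabla f$ is $\ell$-Lipschitz, then $f(x)\le f(y)+\inner{\nabla f(y),x-y}+\frac{\ell}{2}\norm{x-y}^2$ (the descent lemma).
\end{itemize}

Let $\sigma_\scrC(q)=\sup_{z\in\scrC}\inner{z,q}$. Thus $q\in\NC_\scrC(u)$ means that $u\in\scrC$ and $\sigma_\scrC(q)=\inner{u,q}$. The Fitzpatrick function of $\opM$ is
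\[
\varphi_\opM(u,q)=\sup_{(z,b)\in\gr\opM}\big\{\inner{u,b}+\inner{z,q}-\inner{z,b}\big\}.
\]
Write $\opB=\opB_1+\opB_2$ and, in Case~3, $\Psi=\Psi_1+\Psi_2$, with Fenchel conjugate $\Psi^*$. For $q\in\NC_\scrC(u)$, the \emph{Attouch--Czarnecki gap} is
\begin{equation}\label{eq:gap}
G(u,q):=
\begin{cases}
\varphi_\opB(u,q)-\sigma_\scrC(q)=\displaystyle\sup_{(z,b)\in\gr\opB}\inner{z-u,q-b}&\text{in Cases 1 and 2},\\[3mm]
\Psi^*(q)-\sigma_\scrC(q)=\displaystyle\sup_{z\in\scrH}\big\{\inner{z-u,q}-\Psi(z)\big\}&\text{in Case 3}.
\end{cases}
\end{equation}
Taking $z=u$ shows that $G(u,q)\in[0,\infty]$. The next lemma is the only step in which the cases are distinguished.

\begin{lemma}\label{lem:penalty}
Let $q\in\NC_\scrC(u)$, $x,y\in\scrH$ and $\xi\in\opB_2x$. Then
\[
\inner{x-u,\,q-\opB_1y-\xi}\le2G(u,q)+\frac{1}{2\mu}\norm{x-y}^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Case 1.} The left-hand side is at most $G(u,q)$, by \eqref{eq:gap}.

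\smallskip\noindent
\textbf{Case 2.} Put $z=\frac12(x+u)$ and $e=\opB_1z-\opB_1y$. Cocoercivity gives $\inner{y-z,e}\le-\mu\norm{e}^2$. Since $z-u=x-z=\frac12(x-u)$,
\begin{align*}
\tfrac12\inner{x-u,q-\opB_1y}&=\inner{z-u,q-\opB_1z}+\inner{x-z,e}\\
&\le G(u,q)+\inner{x-y,e}-\mu\norm{e}^2\le G(u,q)+\frac{1}{4\mu}\norm{x-y}^2 .
\end{align*}

\noindent
\textbf{Case 3.} We have $\Psi_1(u)=\Psi_2(u)=0$, and $\opB_1$ is $1/\mu$-Lipschitz. Convexity and the descent lemma give
\begin{gather*}
\Psi_2(x)\le\inner{x-u,\xi},\qquad \Psi_1(y)\le\inner{y-u,\opB_1y},\\
\Psi_1(x)-\Psi_1(y)\le\inner{x-y,\opB_1y}+\frac1{2\mu}\norm{x-y}^2 .
\end{gather*}
Add these three inequalities to $\inner{x-u,q}-\Psi(x)\le G(u,q)$.
\end{proof}

We also record a standard fact about real sequences.

\begin{lemma}\label{lem:real}
If nonnegative sequences satisfy $a_{n+1}+e_n\le a_n+r_n$ and $\sum r_n<\infty$, then $(a_n)$ converges and $\sum e_n<\infty$.
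\end{lemma}

\begin{proof}
The nonnegative sequence $a_n+\sum_{k\ge n}r_k$ decreases by at least $e_n$ at step $n$.
\end{proof}

\subsection{The splitting method}

Let $(\lambda_n)$, $(\beta_n)$ and $(\eps_n)$ be positive sequences, and put $\opD_n:=\opD+\eps_n\Id$. Starting from $x_0,x_1\in\scrH$, the method of \cite{QSP} computes, for $n\ge1$,
\begin{equation}\label{eq:IFBT}\tag{IFBT}
\left\{\begin{aligned}
y_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
x_{n+1}&=J_{\lambda_n(\opA+\beta_n\opB_2)}\big(y_n-\lambda_n\opD_ny_n-\lambda_n\beta_n\opB_1y_n\big).
\end{aligned}\right.
\end{equation}
As in that paper, the resolvent step is assumed to be well defined.

\begin{assumption}\label{ass:step}
There is $\alpha\in(0,\frac13)$ such that, for all $n\ge1$,
\[
0\le\alpha_n\le\alpha\qquad\text{and}\qquad
\theta_n:=\frac{\lambda_n\beta_n}{\mu}+\frac{\lambda_n(L+\eps_n)^2}{\eps_n}\le\kappa:=1-3\alpha .
\]
\end{assumption}

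\begin{remark}\label{rem:step}
In \cite[Assumption~2]{QSP}, the step sizes satisfy $\lambda_n\beta_n<c_\alpha\mu$ and $\lambda_n(L+\eps_n)^2\le\frac12c_\alpha\eps_n$, where $c_\alpha<\frac{1-3\alpha}{2(1+\alpha^2)}$. These bounds force $\alpha<\frac13$ and give $\theta_n\le\frac32c_\alpha<\frac34\kappa$. So Assumption~\ref{ass:step} is less restrictive.
\end{remark}

We abbreviate
\[
t_n:=\lambda_n\eps_n,\qquad
\Delta_n(u,p):=\lambda_n\beta_n\,G\Big(u,\frac{p}{\beta_n}\Big)\quad\text{for }p\in\NC_\scrC(u).
\]
Under Assumption~\ref{ass:step}, we have $0<t_n\le\theta_n\le\kappa<1$.

\subsection{Asymptotic properties of the iterates}

In this subsection, $(x_n,y_n)$ is generated by \eqref{eq:IFBT} and Assumption~\ref{ass:step} holds. We treat the two lines of the algorithm separately, beginning with the forward-backward step.

\begin{lemma}\label{lem:step}
Let $p\in\NC_\scrC(u)$ and $w\in\opA u+\opD u+p$. For every $n\ge1$,
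\begin{align*}
2\inner{x_{n+1}-u,x_{n+1}-y_n}\le{}&\theta_n\norm{x_{n+1}-y_n}^2-t_n\norm{x_{n+1}-u}^2\\
&+4\Delta_n(u,p)+2\lambda_n\inner{u-x_{n+1},w+\eps_nu}.
\end{align*}
\end{lemma}

\begin{proof}
Write $x=x_{n+1}$ and $y=y_n$. For some $\xi\in\opB_2x$,
\[
\frac{y-x}{\lambda_n}-\opD_ny-\beta_n(\opB_1y+\xi)\in\opA x,
\qquad\text{while}\qquad
w+\eps_nu-\opD_nu-p\in\opA u .
\]
Since $\opA$ is monotone,
\begin{align*}
\frac{\inner{x-u,x-y}}{\lambda_n}\le{}&\inner{x-u,\opD_nu-\opD_ny}
+\beta_n\inner[\Big]{x-u,\frac{p}{\beta_n}-\opB_1y-\xi}\\
&+\inner{u-x,w+\eps_nu}.
\end{align*}
The operator $\opD_n$ is $\eps_n$-strongly monotone and $(L+\eps_n)$-Lipschitz. Adding and subtracting $\opD_nx$, we bound the first term on the right by
\[
-\eps_n\norm{x-u}^2+(L+\eps_n)\norm{x-u}\norm{x-y}
\le-\frac{\eps_n}{2}\norm{x-u}^2+\frac{(L+\eps_n)^2}{2\eps_n}\norm{x-y}^2 .
\]
Bound the second term by Lemma~\ref{lem:penalty}, and multiply by $2\lambda_n$.
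\end{proof}

For the extrapolation step we use the weights of \cite{AC18},
\[
\tau_n:=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots,
\]
which satisfy $1\le\tau_n\le\frac1{1-\alpha}<\frac32$ and $\alpha_{n+1}\tau_{n+1}=\tau_n-1$. Set
\[
m_n:=\tau_n(y_n-x_n),\qquad h_n:=\tau_n(x_{n+1}-y_n),\qquad z_n:=x_n+m_n .
\]
One may think of $z_n$ as the point where the iterates would come to rest if only extrapolation steps were taken from time $n$ on. Our energy is
\begin{equation}\label{eq:energy}
E_n(u):=\norm{z_n-u}^2+3\alpha\norm{m_n}^2 .
\end{equation}

\begin{lemma}\label{lem:inertia}
For every $u\in\scrH$ and $n\ge1$,
\[
E_{n+1}(u)+\kappa\norm{m_{n+1}}^2+\kappa\norm{h_n}^2\le E_n(u)+2\inner{x_{n+1}-u,h_n}.
\]
\end{lemma}

\begin{proof}
We have $m_n+h_n=\tau_n(x_{n+1}-x_n)$ and $m_{n+1}=(\tau_n-1)(x_{n+1}-x_n)$. Hence
\[
z_{n+1}=z_n+h_n\qquad\text{and}\qquad m_{n+1}=\gamma(m_n+h_n),\quad\text{where }\gamma:=1-1/\tau_n\in[0,\alpha].
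\]
The first relation, together with $z_{n+1}=x_{n+1}+m_{n+1}$, gives
\[
\norm{z_{n+1}-u}^2=\norm{z_n-u}^2+2\inner{x_{n+1}-u,h_n}+2\inner{m_{n+1},h_n}-\norm{h_n}^2 .
\]
The second, together with $\gamma^2\le\gamma/3$, gives
\begin{align*}
2\inner{m_{n+1},h_n}+\norm{m_{n+1}}^2
&\le\gamma\Big[2\inner{m_n+h_n,h_n}+\tfrac13\norm{m_n+h_n}^2\Big]\\
&=\gamma\Big[3\norm{m_n}^2+3\norm{h_n}^2-\tfrac23\norm{h_n-2m_n}^2\Big]\\
&\le3\alpha\norm{m_n}^2+3\alpha\norm{h_n}^2 .
\end{align*}
Add the last two displays and recall that $\kappa=1-3\alpha$.
\end{proof}

\begin{proposition}\label{prop:energy}
Let $p\in\NC_\scrC(u)$ and $w\in\opA u+\opD u+p$. For every $n\ge1$,
\begin{multline}\label{eq:main}
E_{n+1}(u)+\kappa\norm{m_{n+1}}^2+(\kappa-\theta_n)\norm{h_n}^2+t_n\norm{x_{n+1}-u}^2\\
\le E_n(u)+6\Delta_n(u,p)+2\tau_n\lambda_n\inner{u-x_{n+1},w+\eps_nu}.
\end{multline}
\end{proposition}

\begin{proof}
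Multiply the inequality of Lemma~\ref{lem:step} by $\tau_n$, insert it into Lemma~\ref{lem:inertia}, and use $1\le\tau_n\le\frac32$.
\end{proof}

\subsection{Weak ergodic convergence}\label{sec:weak}

With a fixed reference point, \eqref{eq:main} yields the weak convergence result \cite[Theorem~2.7]{QSP}. There $(\alpha_n)$ is monotone, hence convergent, and $\sup_n\theta_n<\kappa$ by Remark~\ref{rem:step}.

\begin{assumption}[Attouch--Czarnecki condition]\label{ass:weak}
We have $\sum\lambda_n=\infty$ and $\sum t_n<\infty$. Moreover, $\sum_n\Delta_n(u,p)<\infty$ for all $u\in\scrC\cap\dom\opA$ and $p\in\NC_\scrC(u)$.
\end{assumption}

\begin{theorem}\label{th:weak}
Under Assumptions~\ref{ass:step} and~\ref{ass:weak}, suppose that $(\alpha_n)$ converges and that $c:=\kappa-\sup_n\theta_n>0$. Then the averages $\bar y_n:=\sum_{k=1}^n\lambda_ky_k\big/\sum_{k=1}^n\lambda_k$ converge weakly to a point of $\scrS$.
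\end{theorem}

\begin{proof}
Since $\sum\lambda_n=\infty$, the Opial--Passty lemma \cite{Pas79} gives the conclusion provided that $\norm{y_n-u}$ converges for every $u\in\scrS$ and that every weak sequential cluster point of $(\bar y_n)$ lies in $\scrS$.

Let $(u,w)\in\gr\Phi$. Inserting $2\tau_n\inner{u-x_{n+1},u}\le\norm{x_{n+1}-u}^2+3\norm{u}^2$ into \eqref{eq:main}, we get
\begin{equation}\label{eq:weak}
E_{n+1}(u)+c\big(\norm{m_{n+1}}^2+\norm{h_n}^2\big)\le E_n(u)+r_n+2\tau_n\lambda_n\inner{u-x_{n+1},w},
\end{equation}
where $r_n:=6\Delta_n(u,p)+3t_n\norm{u}^2$ is summable. For $u\in\scrS$ and $w=0$, Lemma~\ref{lem:real} shows that $E_n(u)$ converges and that $m_n,h_n\to0$. Hence $z_n-y_n\to0$, $x_{n+1}-y_n\to0$, and $\norm{y_n-u}$ converges.

By dominated convergence, $\tau_n$ tends to some $\tau\ge1$. As $(y_n)$ is bounded, the last term of \eqref{eq:weak} equals $2\tau\lambda_n\inner{u-y_n,w}+o(\lambda_n)$ for any $(u,w)\in\gr\Phi$. Summing \eqref{eq:weak} and dividing by $\sum_{k\le n}\lambda_k$ gives $\liminf_n\inner{u-\bar y_n,w}\ge0$. Since $\Phi$ is maximally monotone, every weak sequential cluster point of $(\bar y_n)$ lies in $\scrS$.
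\end{proof}

\section{The central path and strong convergence}\label{sec:strong}

\subsection{Perturbed solutions}

By (SH4) and Minty's theorem, there is a unique point $u_n=J_{\Phi/\eps_n}(0)$ with $-\eps_nu_n\in\Phi u_n$. The sequence $(u_n)$ is the discrete central path. For each $n$ there is at least one vector $p_n$ with
\begin{equation}\label{eq:pn}
p_n\in\NC_\scrC(u_n),\qquad-\eps_nu_n\in\opA u_n+\opD u_n+p_n .
\end{equation}
For $n\ge2$, put $\delta_n:=|\eps_{n-1}-\eps_n|/\eps_n$. The following properties are classical; compare \cite[Lemma~3.2]{QSP}.

\begin{lemma}\label{lem:path}
We have $\norm{u_n-u_{n-1}}\le\delta_n\norm{u^*}$. If $\eps_n\to0$, then $u_n\to u^*$ strongly.
\end{lemma}

\begin{proof}
Monotonicity of $\Phi$ between $u_n$ and $u^*$ gives $\norm{u_n}^2\le\inner{u_n,u^*}$, so $\norm{u_n}\le\norm{u^*}$. Between $u_n$ and $u_{n-1}$, it gives
\[
\eps_n\norm{u_n-u_{n-1}}^2\le(\eps_{n-1}-\eps_n)\inner{u_{n-1},u_n-u_{n-1}},
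\]
and the first claim follows. If $\eps_n\to0$, then $\eps_nu_n\to0$. Every weak sequential cluster point of $(u_n)$ therefore lies in $\scrS$ and has norm at most $\norm{u^*}$, so it equals $u^*$. Thus $u_n\rightharpoonup u^*$, and $\norm{u_n-u^*}^2\le\inner{u^*,u^*-u_n}\to0$.
\end{proof}

\subsection{Strong convergence to the least-norm solution}

\begin{assumption}\label{ass:strong}
We have $\eps_n\to0$, and the following two conditions hold.
\begin{enumerate}
\item[(i)] Slow decay:
$\displaystyle\sum_{n\ge2}\frac{\delta_n^2}{t_n}=\sum_{n\ge1}\frac{(\eps_{n+1}-\eps_n)^2}{\lambda_{n+1}\eps_{n+1}^3}<\infty$.
\item[(ii)] Attouch--Czarnecki condition along the path: $\sum_n\Delta_n(u_n,p_n)<\infty$ for some sequence $(p_n)$ satisfying \eqref{eq:pn}.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:strong}
Under Assumptions~\ref{ass:step} and~\ref{ass:strong}, the sequences $(x_n)$ and $(y_n)$ generated by \eqref{eq:IFBT} converge strongly to the least-norm solution $u^*$ of \eqref{eq:P}.
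\end{theorem}

\begin{proof}
For $n\ge2$, let $a_n:=E_n(u_{n-1})$ and $\Delta_n:=\Delta_n(u_n,p_n)$. Apply \eqref{eq:main} with $(u,w,p)=(u_n,-\eps_nu_n,p_n)$. The last term vanishes, and $t_n\le\theta_n\le\kappa$, so
\[
a_{n+1}+t_n\big(\norm{m_{n+1}}^2+\norm{x_{n+1}-u_n}^2\big)\le E_n(u_n)+6\Delta_n .
\]
By \eqref{eq:energy}, $a_{n+1}\le2\norm{x_{n+1}-u_n}^2+3\norm{m_{n+1}}^2$. Hence the left-hand side is at least $(1+t_n/3)a_{n+1}$. On the right-hand side, Young's inequality and Lemma~\ref{lem:path} give
\[
E_n(u_n)\le\Big(1+\frac{t_n}{6}\Big)a_n+\Big(1+\frac{6}{t_n}\Big)\norm{u_n-u_{n-1}}^2
\le\Big(1+\frac{t_n}{6}\Big)a_n+7\norm{u^*}^2\frac{\delta_n^2}{t_n}.
\]
Since $\frac{1+t/6}{1+t/3}\le1-\frac t8$ for $t\in[0,1]$, we obtain
\begin{equation}\label{eq:recursion}
a_{n+1}\le\Big(1-\frac{t_n}{8}\Big)a_n+r_n,\qquad r_n:=6\Delta_n+7\norm{u^*}^2\frac{\delta_n^2}{t_n}.
\end{equation}
By Assumption~\ref{ass:strong}, $\sum r_n<\infty$. Lemma~\ref{lem:real} shows that $(a_n)$ converges and that $\sum t_na_n<\infty$. On the other hand, summing
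\[
\log\frac{\eps_{n-1}}{\eps_n}\le\delta_n\le\frac12\Big(t_n+\frac{\delta_n^2}{t_n}\Big)
\]
and using $\eps_n\to0$ shows that $\sum t_n=\infty$. Therefore $a_n\to0$, which means that $z_n-u_{n-1}\to0$ and $m_n\to0$. By Lemma~\ref{lem:path}, both $x_n=z_n-m_n$ and $y_n=x_n+m_n/\tau_n$ converge strongly to $u^*$.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorem~3.4]{QSP}}]
The hypotheses of that theorem imply ours. Assumption~\ref{ass:step} follows from Remark~\ref{rem:step}, and $\eps_n\to0$ is part of \cite[Assumption~1]{QSP}. By \eqref{eq:gap}, the series in Assumption~\ref{ass:strong} are exactly those of \cite[Assumption~5]{QSP}, in each of the three cases. We have made explicit four conventions that the proofs in \cite{QSP} use tacitly: $\alpha_n\ge0$, $L$ is the Lipschitz constant of $\opD$, $\min\Psi_i=0$, and the slow decay series is finite.

We have not used $u^*\in\Int\dom\opA$, $\sum\lambda_n^2<\infty$, or monotonicity of any of $(\alpha_n)$, $(\beta_n)$, $(\eps_n)$ and $(\lambda_n\eps_n)$. Note also that in Cases~2 and~3 the estimates of \cite{QSP} evaluate the gap at $p_n/(\gamma_2\beta_n)$ for a small constant $\gamma_2$, whereas the hypothesis concerns $p_n/\beta_n$. Lemma~\ref{lem:penalty} needs no rescaling, so the hypothesis suffices as stated.
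\end{remark}

\begin{remark}\label{rem:example}
In Example~\ref{ex:cone}, $\Psi^*=\sigma_\scrC+\frac12\norm{\cdot}^2$, so $\Delta_n(u_n,p_n)=\lambda_n\norm{p_n}^2/(2\beta_n)$. Every element of $\NC_\scrK(u_n)$ is orthogonal to $u_n$. Hence \eqref{eq:pn} and the monotonicity of $\opD$ give
\[
\norm{p_n}=\sigma_\scrC(p_n)=\inner{p_n,u_n}=-\inner{\opD u_n+\eps_nu_n,u_n}\le\norm{\opD0}.
\]
Take $\lambda_n=sn^{-3/5}$, $\beta_n=n^{3/5}$ and $\eps_n=n^{-1/5}$, with $0<s\le\kappa/(1+(L+1)^2)$. Then $\theta_n\le\kappa$, and both series in Assumption~\ref{ass:strong} have terms $O(n^{-6/5})$. So $x_n\to u^*$ for every choice of $\alpha_n\in[0,\alpha]$, although $\Int\dom\opA=\varnothing$.
\end{remark}

\section{Conclusion}

Strong convergence of \eqref{eq:IFBT} follows from one inequality for the penalty, one for the extrapolation, and the scalar recursion \eqref{eq:recursion}. The normal vectors along the central path enter only through the Attouch--Czarnecki gap, which is why no assumption on the domain of $\opA$ is needed. The same energy estimate, with a fixed reference point, gives weak ergodic convergence.

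\end{document}
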